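# When Local Steps Beat Every Synchronous Method: The Round Complexity of Distributed Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local updates are the usual way to save communication in distributed minimax learning. For smooth and arbitrarily heterogeneous clients, however, existing lower bounds suggest that they cannot improve on synchronous minibatch methods. We show that this conclusion changes once the coupling between the two players is measured separately from their own curvature. Let $\kappa$ be the condition number of a strongly-convex-strongly-concave problem and $\gamma\le\kappa$ that of its coupling. With $\tau$ exact local gradients per round, we prove that the optimal number of rounds is
$$\Theta\Big(\big(\sqrt\kappa+\gamma+\sqrt{\kappa\gamma}/\tau\big)\log(1/\varepsilon)\Big),$$
whereas every fully synchronous method needs $\Omega(\sqrt{\kappa\gamma}\log(1/\varepsilon))$. We also determine the complexity with stochastic gradients on $n$ clients, for homogeneous and heterogeneous data, up to a factor $\log n$ in one term. It shows that acceleration by local steps excludes linear speedup: within $\sqrt{\kappa\gamma}/\log n$ rounds, $n$ clients are statistically no better than one. The lower bounds hold for all randomized algorithms.

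## 1 Introduction

Consider $n$ clients that jointly solve
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\Big\{F(x,y):=\frac1n\sum_{i=1}^n f_i(x,y)\Big\},\tag{1}$$
where only client $i$ can sample gradients of $f_i$. Robust and adversarial learning on distributed data lead to such problems, and communication is usually their dominant cost.

Deng and Mahdavi [1] analyzed local SGDA, in which the clients take $\tau$ descent-ascent steps between averaging rounds. They closed with two problems. One was to find the rates that local methods can achieve. The other was to match the lower bound of Ouyang and Xu [2], in which the curvature of a player enters at an accelerated rate and only the coupling enters linearly.

Later work was discouraging on both counts. With a single smoothness constant, minibatch extragradient is already optimal on heterogeneous data [6]. Moreover, the Ouyang–Xu rate is unattainable in gradient evaluations when the coupling is nonlinear [5]. This leaves the question:

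***Exactly how much communication can local steps save in minimax optimization?***

We answer it for strongly-convex-strongly-concave clients. Let $\mu$ be the modulus of strong convexity and concavity. Let $L$ bound the variation of each partial gradient in its own variable, and let $L_{xy}\le L$ bound its variation in the opponent's variable. Put
$$\kappa=L/\mu,\qquad \gamma=\max\{1,L_{xy}/\mu\},\qquad B=\sqrt{\kappa\gamma}.$$
For initial distance $D$, gradient variance $\sigma^2$ and target root-mean-square error $\varepsilon$, put
$$\varepsilon_1^2=\min\Big\{D^2,\frac{\sigma^2}{\mu^2\tau B}\Big\},\qquad S_{\rm noise}=B\log\Big(1+\frac{\varepsilon_1^2}{\varepsilon^2}\Big),\qquad S_{\rm stat}=\frac{\sigma^2}{\mu^2n\tau\varepsilon^2}.$$

| Setting | Communication rounds | Results |
|---|---|---|
| Fully synchronous | $B\log\frac D\varepsilon+S_{\rm stat}$ | Lemma A.4, Theorem 5.2 |
| Local, homogeneous | $1+\frac B\tau\log\frac D\varepsilon+S_{\rm noise}+S_{\rm stat}$ | Theorems 4.1, 5.1 |
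| Local, heterogeneous | $\big(\sqrt\kappa+\gamma+\frac B\tau\big)\log\frac D\varepsilon+S_{\rm noise}+S_{\rm stat}$ | Theorems 4.2, 5.1 |

*Table 1: Optimal round complexities. All terms are tight up to absolute constants, except that the lower bound on $S_{\rm noise}$ loses a factor $\log n$.*

Table 1 has three consequences.

1. **Local steps beat every synchronous method, without any similarity between clients.** With exact gradients, $\tau$ local steps divide the number of rounds by $\tau$ until $\tau$ reaches $\min\{\sqrt\gamma,\sqrt{\kappa/\gamma}\}$. Further steps gain nothing. For $\gamma=\sqrt\kappa$ the dependence falls from $\kappa^{3/4}$ to $\kappa^{1/2}$.
2. **The Ouyang–Xu rate is attainable in communication rounds for general coupling.** The number of gradients per client remains optimal at the same time.
3. **This acceleration excludes linear speedup.** After $S\le B/\log n$ rounds, the worst-case squared error is at least of order $\min\{D^2,\sigma^2/(\mu^2\tau S)\}$, even for identical clients.

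## 2 Prior Art

**Single machine minimax optimization.** Bilinear instances give the lower bounds of [2] and, in our setting, $\Omega((\sqrt\kappa+\gamma)\log(1/\varepsilon))$ gradients [3]. Wang and Li [4] obtained $\tilde O(\sqrt{\kappa\gamma})$ for general coupling. Podlipnova et al. [5] removed the extra logarithms and proved this order necessary, also for unequal constants of the two players. They further separate the oracle costs of composite terms from those of the coupling, but do not allow noise in the coupling.

Our lower bound uses their idea of a long-range link whose derivatives in the distant variables vanish when those variables are zero. We need in addition that the force on the next undiscovered coordinate be uniformly small, so that noise can hide it. We give a complete construction with this property.

**Distributed minimax optimization.** For $\gamma=\kappa$ and span-type algorithms, Beznosikov et al. [6] proved that order $\kappa\log(1/\varepsilon)$ rounds are necessary. Faster rates are known under similarity [7]. Recent results on federated variational inequalities [11, 12, 13] concern monotone operators, affine operators and structured noise. Luo et al. [10] study a different model in which each player has its own machine.

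The closest upper bound is the extension of ProxSkip [9] by Zhang et al. [8]. Their condition number is defined through cocoercivity and is $O(\kappa+\gamma^2)$ on our class. With exact gradients their theorem therefore already yields $O(\sqrt\kappa+\gamma)$ rounds per halving of the error, using $O(\kappa+\gamma^2)$ gradients per client. We reduce the latter to the optimal $O(\sqrt{\kappa\gamma})$ and determine the complexity for every $\tau$ and $\sigma$.

**Local SGD.** In smooth convex minimization with arbitrary heterogeneity, accelerated minibatch SGD is optimal among span-type methods [14, 15]. For homogeneous data, the better of minibatch and single-machine SGD, both accelerated, is nearly optimal [16]. Our third consequence is a minimax counterpart of that dichotomy. Local computation is known to help for nonsmooth objectives [17].

## 3 Local Snapshot Acceleration

We divide all functions by $\mu$, so that $\mu=1$. Each client keeps a model $z_i=(x_i,y_i)$. We stack these into $z=(z_1,\dots,z_n)$ and use the inner product $\langle z,w\rangle=\frac1n\sum_i\langle z_i,w_i\rangle$. A single model is identified with $n$ copies of itself. Let $Q$ be the orthogonal projection $(Qz)_i=z_i-\frac1n\sum_jz_j$. Applying $Q$ takes one communication.

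In local SGDA+ [1], the dual player responds to a stored snapshot of the primal model. We let both players respond to a snapshot $w=(\tilde x,\tilde y)$ by minimizing
$$\phi_w(z)=\frac1n\sum_{i=1}^n\big[f_i(x_i,\tilde y_i)-f_i(\tilde x_i,y_i)\big].$$
This is the Nikaidô–Isoda function. It is convex, so acceleration applies to it. Averaging $2\beta$ oracle calls per client gives an unbiased estimate of $\nabla\phi_w$ with variance at most $2\sigma^2/\beta$, without communication. Consensus is enforced through
$$\psi_u(z)=\langle u,z\rangle+\tfrac\lambda2\|Qz\|^2,\qquad u\in\operatorname{range}Q.$$
The parameters are
$$a=128\gamma,\quad \Lambda=4(\kappa+\gamma^2),\quad \lambda=\Lambda/a,\quad N=\lceil64a\rceil,\quad m_1=\lceil16\sqrt{\lambda/a}\rceil,\quad m_2=\lceil2\sqrt{\kappa/\lambda}\rceil.$$

> **Algorithm 1: Slide$(p,h,z_0,b,m)$**
>
> Set $W=m(m+1)/2$ and $\bar z_0=z_0$. For $k=1,\dots,m$:
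> 1. Set $\alpha_k=\frac2{k+1}$, $b_k=\frac b2\big(1+\frac Wk\big)$ and $c_k=\frac{kz_0+Wz_{k-1}}{k+W}$.
> 2. Draw an unbiased estimate $g_k$ of $\nabla p\big((1-\alpha_k)\bar z_{k-1}+\alpha_kz_{k-1}\big)$.
> 3. Define $h_k(z)=\langle g_k,z\rangle+\alpha_k^{-1}h\big((1-\alpha_k)\bar z_{k-1}+\alpha_kz\big)$.
> 4. If $h=0$, set $\hat z_k=z_k=c_k-g_k/b_k$. Otherwise set $(\hat z_k,z_k)=\text{Slide}(h_k,0,c_k,b_k,m_2)$.
> 5. Set $\bar z_k=(1-\alpha_k)\bar z_{k-1}+\alpha_k\hat z_k$.
>
> Return $\big(\bar z_m,\ \frac12z_m+\frac12\sum_k\frac kWz_k\big)$.

> **Algorithm 2: Epoch$(z_0,u_0,\beta)$**
>
> For $t=0,\dots,N-1$, using batch size $\beta$:
> 1. $(w_t,\cdot)=\text{Slide}(\psi_{u_t},\phi_{z_t},z_t,a/8,m_1)$.
> 2. $(w_t',z_{t+1})=\text{Slide}(\psi_{u_t},\phi_{w_t},z_t,a,m_1)$.
> 3. $u_{t+1}=u_t+\lambda Qw_t$.
>
> Return the averages $(\bar w,\bar u)$ of $(w_t,u_t)$ over $t<N$.

Gradients of $\psi_u$ are computed exactly. The inner calls to Slide are entirely local.

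The building blocks have established precedents. Algorithm 1 is a form of accelerated gradient sliding [18, 19, 20]. Algorithm 2 combines the extraproximal method [21] with the proximal method of multipliers [22]. Decoupling the players inside a proximal step also appears in [4, 10].

## 4 Strongly-Convex-Strongly-Concave Case

**Assumption 1 (Strong convexity and concavity).** Each $f_i$ is differentiable, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.

**Assumption 2 (Smoothness).** With $0<L_{xy}\le L$, each $f_i$ satisfies
$$\|\nabla_xf_i(x,y)-\nabla_xf_i(x',y')\|\le L\|x-x'\|+L_{xy}\|y-y'\|,$$
$$\|\nabla_yf_i(x,y)-\nabla_yf_i(x',y')\|\le L_{xy}\|x-x'\|+L\|y-y'\|.$$

**Assumption 3 (Oracle and initialization).** Each oracle call of client $i$ uses fresh independent randomness and returns an unbiased estimate of $\nabla f_i$ with variance at most $\sigma^2$. The saddle point $z^*$ of $F$ is within distance $D$ of a given point $z^0$.

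The smoothness assumption of [1] implies Assumption 2 with $L_{xy}=L$. The setting is *homogeneous* if all $f_i$ coincide. In the *heterogeneous* setting no relation between them is assumed.

**Definition 1.** In each round of an *$S$-round algorithm*, every client makes at most $\tau$ adaptive calls to its own oracle. All queries and answers then become public. The algorithm knows the parameters above, may use shared randomness, and may query and output arbitrary points. It is *fully synchronous* if all queries of a round are fixed when that round starts. It is *$\varepsilon$-accurate* if its output satisfies $\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2$ on every instance, in every dimension.

**Main techniques.** We do not bound the drift of the local models directly. We instead contract a potential that measures the models together with the multiplier $u$. The key estimate, (7) below, shows that the multiplier has condition number $O(\kappa+\gamma^2)$ even when the coupling is nonlinear. Communication pays only the square root of this number. The additional cost of the nonlinearity falls on the local steps.

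### 4.1 Convergence in the homogeneous setting

**Theorem 4.1.** Under Assumptions 1–3 with identical clients, for $\varepsilon\le D/2$ there is an $\varepsilon$-accurate algorithm with
$$S=O\Big(1+\frac B\tau\log\frac D\varepsilon+S_{\rm noise}+S_{\rm stat}\Big).$$

The proof is in Appendix A. One client works alone until its error is about $\varepsilon_1$, after which all clients pool their samples.

### 4.2 Convergence in the heterogeneous setting

**Theorem 4.2.** Under Assumptions 1–3, for $\varepsilon\le D/2$ there is an $\varepsilon$-accurate algorithm with
$$S=O\Big(\Big(\sqrt\kappa+\gamma+\frac B\tau\Big)\log\frac D\varepsilon+S_{\rm noise}+S_{\rm stat}\Big).$$
Each round requires averaging only $O(1)$ vectors.

The proof is also in Appendix A. No measure of heterogeneity appears, even inside the logarithm. For $\sigma=0$ the method uses $O(B\log(D/\varepsilon))$ gradients per client, which is the optimal single-machine count [5].

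## 5 Lower Bounds

There are absolute constants $\kappa_0,\varepsilon_0,c>0$ such that the following hold for $n\ge2$, $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0D$.

**Theorem 5.1.** Every $\varepsilon$-accurate algorithm for the homogeneous setting has
$$S\ge c\Big(1+\frac B\tau\log\frac D\varepsilon+\frac{S_{\rm noise}}{\log n}+S_{\rm stat}\Big).$$
Every $\varepsilon$-accurate algorithm for the heterogeneous setting has, in addition, $S\ge c(\sqrt\kappa+\gamma)\log(D/\varepsilon)$.

**Theorem 5.2.** Already for identical clients:

(a) Every $\varepsilon$-accurate fully synchronous algorithm has $S\ge c\,(B\log(D/\varepsilon)+S_{\rm stat})$.

(b) Every algorithm with $1\le S\le B/\log n$ has an instance on which
$$\mathbb E\|\hat z-z^*\|^2\ge c\min\Big\{D^2,\frac{\sigma^2}{\mu^2\tau S}\Big\}.$$

The proofs are in Appendix B. Together with Theorem 4.2, they show that the largest possible gain from local steps on heterogeneous data is
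$$\frac B{\sqrt\kappa+\gamma}\asymp\min\{\sqrt\gamma,\sqrt{\kappa/\gamma}\}.$$
It is constant at $\gamma=1$, which covers minimization, and at $\gamma=\kappa$. These are the two cases treated by the negative results [14, 15, 6].

## 6 Convex-Concave Case

**Corollary 6.1.** Let the $f_i$ be convex-concave and satisfy Assumption 2. Suppose that gradients are exact and that $F$ has a saddle point within distance $D$ of $z^0$. In $S$ rounds one can find $\hat z$ with $\|\hat z-z^0\|\le2D$ and
$$\|\nabla F(\hat z)\|=O\Big(\frac{LD}{S^2}+\frac{L_{xy}D}S+\frac{\sqrt{LL_{xy}}\,D}{\tau S}\Big).$$
For $n\ge2$ this order is optimal.

The proof is in Appendix C. By convexity and concavity, $F(\hat x,y)-F(x,\hat y)\le3D\|\nabla F(\hat z)\|$ whenever $\|(x,y)-z^0\|\le D$. For $\tau\ge\sqrt{L/L_{xy}}$ this gap is therefore $O(LD^2/S^2+L_{xy}D^2/S)$. That is the order of the bound in [2], which Deng and Mahdavi proposed as a target.

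## 7 Conclusions and Path Forward

We determined the round complexity of strongly-convex-strongly-concave learning in terms of curvature, coupling, local work and noise. Heterogeneity costs $(\sqrt\kappa+\gamma)\log(D/\varepsilon)$ rounds. The further cost of nonlinear coupling can be paid locally, but only down to the noise level of a single client.

The factor $\log n$ in Theorem 5.1 remains, and we have not treated unequal constants for the two players. The constants in Algorithm 2 are not optimized, and we make no empirical claims.

# Appendix

In Appendices A and B we take $\mu=1$; the general case follows by replacing $\sigma$ with $\sigma/\mu$. The letters $c$ and $C$ denote positive absolute constants.

## A Proof of the Upper Bounds

### A.1 Overview of proof techniques

We show that Slide acts as a proximal step, deduce that an epoch is a contraction, and then initialize the multiplier. Assumptions 1 and 2 enter through three facts:

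- **(P1)** $\phi_w(z)=-\phi_z(w)$. In particular, $\phi_w(w)=0$.
- **(P2)** $\phi_w$ is $1$-strongly convex and $\kappa$-smooth.
- **(P3)** $\phi_w-\phi_{w'}$ is $\gamma\|w-w'\|$-Lipschitz.

Let $u^*=-\nabla\phi_{z^*}(z^*)$. Its components average to zero, so $u^*\in\operatorname{range}Q$. The potential is
$$\mathcal E(z,u)=\|z-z^*\|^2+\|u-u^*\|^2/\Lambda.$$

**Definition 2.** A random pair $(\hat z,z^+)$ is a *$(\theta,v)$-step* for $(\varphi,z_0,b)$ if, almost surely and simultaneously for all $z$,
$$\varphi(\hat z)-\varphi(z)\le\frac b2\big(\|z_0-z\|^2-\|z^+-z\|^2-\theta\|\hat z-z_0\|^2\big)+\langle\zeta,z-z_0\rangle+e.\tag{2}$$
Here $\zeta$ and $e$ do not depend on $z$. Conditionally on the past, they satisfy $\mathbb E\zeta=0$, $\mathbb E\|\zeta\|^2\le v$ and $\mathbb Ee\le v/b$.

For affine $\varphi$, the choice $\hat z=z^+=z_0-\nabla\varphi/b$ is a $(1,0)$-step.

### A.2 Proof of technical lemmas

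**Lemma A.1.** Let $p$ be convex and $M$-smooth, let $h$ be convex, and let each $g_k$ have variance at most $s^2$. Suppose that each $(\hat z_k,z_k)$ is a $(\theta,v)$-step for $(h_k,c_k,b_k)$, where $0<\theta\le1$ and $\theta bm^2\ge16M$. Then Algorithm 1 returns a $\big(\theta/2,\ 4(v+s^2/\theta)/m\big)$-step for $(p+h,z_0,b)$.

*Proof.* Write $\varphi=p+h$, let $\xi_k$ be the error of $g_k$, and put $\Delta_k=\frac{k(k+1)}2(\varphi(\bar z_k)-\varphi(z))$. The point $\bar z_k$ differs from the query point by $\alpha_k(\hat z_k-z_{k-1})$. Smoothness and convexity give
$$p(\bar z_k)\le(1-\alpha_k)p(\bar z_{k-1})+\alpha_kp(z)+\alpha_k\langle g_k-\xi_k,\hat z_k-z\rangle+\tfrac{M\alpha_k^2}2\|\hat z_k-z_{k-1}\|^2,$$
$$h(\bar z_k)\le(1-\alpha_k)h(\bar z_{k-1})+\alpha_kh(z)+\alpha_k\big[h_k(\hat z_k)-h_k(z)-\langle g_k,\hat z_k-z\rangle\big].$$
Adding these and multiplying by $k(k+1)/2$ yields
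$$\Delta_k-\Delta_{k-1}\le k\big[h_k(\hat z_k)-h_k(z)+\langle\xi_k,z-\hat z_k\rangle\big]+M\|\hat z_k-z_{k-1}\|^2.\tag{3}$$

The quadratic $\frac b2(k\|z-z_0\|^2+W\|z-z_{k-1}\|^2)$ equals $kb_k\|z-c_k\|^2$ plus a nonnegative constant. Since $\theta\le1$, inequality (2) for step $k$ implies
$$\begin{aligned}k[h_k(\hat z_k)-h_k(z)]\le{}&\tfrac{bk}4\big(\|z_0-z\|^2-\|z_k-z\|^2-\theta\|\hat z_k-z_0\|^2\big)\\&+\tfrac{bW}4\big(\|z_{k-1}-z\|^2-\|z_k-z\|^2-\theta\|\hat z_k-z_{k-1}\|^2\big)\\&+k\langle\zeta_k,z-c_k\rangle+ke_k.\end{aligned}$$
We have $M\le\theta bW/8$ and
$$k\langle\xi_k,z_{k-1}-\hat z_k\rangle\le\frac{\theta bW}8\|\hat z_k-z_{k-1}\|^2+\frac{2k^2\|\xi_k\|^2}{\theta bW}.$$
Hence the terms in $\|\hat z_k-z_{k-1}\|^2$ have nonpositive sum.

Now sum (3), divide by $W$, and apply Jensen's inequality, using $\bar z_m=\sum_k\frac kW\hat z_k$. This gives (2) with parameter $\theta/2$ and
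$$\zeta=\sum_k\frac kW(\xi_k+\zeta_k),\qquad e=\sum_k\frac kW\Big[e_k+\langle\zeta_k,z_0-c_k\rangle+\langle\xi_k,z_0-z_{k-1}\rangle+\frac{2k\|\xi_k\|^2}{\theta bW}\Big].$$
The vectors $\xi_1,\zeta_1,\xi_2,\dots$ are martingale differences, and the inner products have mean zero. The moment bounds follow from $\mathbb Ee_k\le2kv/(bW)$ and $\sum_k(k/W)^2\le2/m$. ∎

**Lemma A.2 (One epoch).** If $u_0\in\operatorname{range}Q$, then Algorithm 2 satisfies
$$\mathbb E\,\mathcal E(\bar w,\bar u)\le\frac1{16}\mathcal E(z_0,u_0)+\frac{3\sigma^2}{\beta B}.\tag{4}$$
It applies $Q$ at most $O(\sqrt\kappa+\gamma)$ times and makes $O(\beta B)$ calls per client. It therefore takes $O(\sqrt\kappa+\gamma+\beta B/\tau)$ rounds.

*Proof.* **The calls to Slide.** For $b\in\{a/8,a\}$ we have $bm_1^2\ge32\lambda$, so $b_k\ge8\lambda/k\ge4\lambda\alpha_k$. The function $h_k$ is $\alpha_k\kappa$-smooth, and $b_km_2^2\ge16\alpha_k\kappa$. Apply Lemma A.1 first to the inner calls with $\theta=1$, and then to the outer call with $\theta=1/2$ and $M=\lambda$. Lines 1 and 2 are thus $(1/4,v)$-steps, where
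$$v=\frac{32\sigma^2}{\beta m_1m_2}.$$

**One iteration.** Put $\Phi=\phi_{z_t}+\psi_{u_t}$, $\Phi'=\phi_{w_t}+\psi_{u_t}$, $d=\|w_t-z_t\|$ and $d'=\|w'_t-z_t\|$. Since $a=128\gamma$, the two steps and (P3) give
$$\begin{aligned}\Phi(w_t)-\Phi(w'_t)&\le8\gamma d'^2-2\gamma d^2+\|\zeta_t\|d'+e_t,\\\Phi'(w'_t)-\Phi'(z)&\le\tfrac a2\big(\|z_t-z\|^2-\|z_{t+1}-z\|^2\big)-16\gamma d'^2+\langle\zeta'_t,z-z_t\rangle+e'_t,\\(\Phi'-\Phi)(w_t)-(\Phi'-\Phi)(w'_t)&\le\gamma d(d+d')\le2\gamma d^2+\gamma d'^2.\end{aligned}$$
Add these inequalities. Using (P1) and $\|\zeta_t\|d'-7\gamma d'^2\le5\|\zeta_t\|^2/a$, we obtain
$$\phi_z(w_t)+\psi_{u_t}(w_t)-\psi_{u_t}(z)\le\tfrac a2\big(\|z_t-z\|^2-\|z_{t+1}-z\|^2\big)+\langle\zeta'_t,z-z^*\rangle+\tilde e_t.\tag{5}$$
Here $\tilde e_t=e_t+e'_t+5\|\zeta_t\|^2/a+\langle\zeta'_t,z^*-z_t\rangle$, so $\mathbb E\tilde e_t\le7v/a$. Line 3 gives
$$\psi_{u_t}(w_t)=\langle u^*,w_t\rangle+\frac{\|u_{t+1}-u^*\|^2-\|u_t-u^*\|^2}{2\lambda}.$$
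Averaging (5) over $t$ and using convexity of $\phi_z$, we get, simultaneously for all $z$,
$$\phi_z(\bar w)+\langle u^*,\bar w\rangle-\psi_{\bar u}(z)\le\frac a{2N}\Big(\|z_0-z\|^2+\frac{\|u_0-u^*\|^2}\Lambda\Big)+\langle\bar\zeta,z-z^*\rangle+\bar e,\tag{6}$$
with $\mathbb E\|\bar\zeta\|^2\le v/N$ and $\mathbb E\bar e\le7v/a$.

**The comparison point.** Choose $z=z^*+\eta$, where $\eta=(u^*-\bar u)/\Lambda\in\operatorname{range}Q$. By (P1) and (P3),
$$\phi_z(\bar w)\ge\phi_{z^*}(\bar w)-\phi_{z^*}(z)-\gamma\|\eta\|\|\bar w-z^*\|.$$
Apply (P2) at $z^*$ to both function values, and recall that $z^*\perp\operatorname{range}Q$. The left side of (6) is then at least
$$\tfrac12\|\bar w-z^*\|^2-\gamma\|\eta\|\|\bar w-z^*\|+\Big(\Lambda-\frac{\kappa+\lambda}2\Big)\|\eta\|^2\ \ge\ \tfrac14\|\bar w-z^*\|^2+\frac\Lambda2\|\eta\|^2.\tag{7}$$
The right side of (6) is at most $\frac aN\mathcal E(z_0,u_0)+2\|\eta\|^2+\frac14\|\bar\zeta\|^2+\bar e$. Since $\Lambda\ge8$,
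$$\mathbb E\,\mathcal E(\bar w,\bar u)\le\frac{4a}N\mathcal E(z_0,u_0)+\frac{29v}a.$$
Now (4) follows from $am_1m_2\ge32\sqrt{a\kappa}$.

Finally, $Nm_1=O(\sqrt\Lambda)$ and $Nm_1m_2=O(\sqrt\Lambda+\sqrt{a\kappa})=O(B)$, because $1\le\gamma\le\kappa$. ∎

**Lemma A.3 (Initialization).** In $O\big(\sqrt\kappa+\gamma+B/\tau+\sigma^2/(\tau D^2)\big)$ rounds one can compute $(z,u)$ with $u\in\operatorname{range}Q$ and $\mathbb E\,\mathcal E(z,u)\le144D^2$.

*Proof.* Let $\mathcal G(z)=\nabla\phi_z(z)$, which is $2\kappa$-Lipschitz. For $\rho>1$, add $\frac{\rho-1}2(\|x-x^0\|^2-\|y-y^0\|^2)$ to every $f_i$. Let $z_\rho$ be the new saddle point. Its multiplier is $u_\rho=-Q\mathcal G(z_\rho)$. By (P1) and convexity,
$$0\le\phi_{z^*}(z_\rho)\le\langle\mathcal G(z_\rho),z_\rho-z^*\rangle=-(\rho-1)\langle z_\rho-z^0,z_\rho-z^*\rangle.\tag{8}$$
Hence $z_\rho$ is within $D$ of both $z^0$ and $z^*$, and $\phi_{z^*}(z_\rho)\le\rho D^2$. Since $u^*\perp z_\rho-z^*$, convexity and smoothness give
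$$\|\nabla\phi_{z^*}(z_\rho)-\nabla\phi_{z^*}(z^*)\|^2\le2\kappa\,\phi_{z^*}(z_\rho)\le2\kappa\rho D^2.$$
Together with (P3), this yields $\|u_\rho-u^*\|^2\le(4\kappa\rho+2\gamma^2)D^2$.

After division by $\rho$, the new problem has modulus $1$, multiplier $u_\rho/\rho$, noise level $\sigma/\rho$, and constants $\kappa_\rho=(\kappa+\rho-1)/\rho$ and $\gamma_\rho=\max\{1,\gamma/\rho\}$. Its potential is the squared distance to $(z_\rho,u_\rho)$ in the norm
$$\|(z,u)\|_\rho^2=\|z\|^2+\frac{\|u\|^2}{4\rho^2(\kappa_\rho+\gamma_\rho^2)}.$$
The bounds above give $\|(z_\rho,u_\rho)-(z^*,u^*)\|_\rho\le\sqrt2D$. Also $\|\cdot\|_{\rho/2}\le2\|\cdot\|_\rho$.

Start with $\rho=2^{\lceil\log_2\kappa\rceil}$, $z=z^0$ and $u=-Q\hat{\mathcal G}$, where $\hat{\mathcal G}$ estimates $\mathcal G(z^0)$ from $1+\lfloor\sigma^2/D^2\rfloor$ calls per client. Let $E_\rho$ be the root-mean-square distance of the current pair to $(z^*,u^*)$ in $\|\cdot\|_\rho$. Initially $E_\rho\le3D$.

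While $\rho>1$, run one epoch on the rescaled problem and then halve $\rho$. Use the smallest batch size that makes the noise term of (4) at most $D^2$. Then
$$E_{\rho/2}\le2\big[\tfrac14(E_\rho+\sqrt2D)+D+\sqrt2D\big]\le\tfrac12E_\rho+6D,$$
so $E_1\le12D$. The epoch at scale $\rho$ takes
$$O\Big(\frac{\sqrt\kappa+\gamma+B/\tau}{\sqrt\rho}+\frac{\sigma^2}{\rho^2\tau D^2}\Big)$$
rounds, and these costs sum geometrically. ∎

**Lemma A.4.** Let $0<\delta\le D$. Root-mean-square error $\delta$ can be reached in

1. $O\big((\sqrt\kappa+\gamma+B/\tau)\log\frac{2D}\delta+\frac{\sigma^2}{\tau\delta^2}\big)$ rounds in general;
2. $O\big(1+\frac B\tau\log\frac{2D}\delta+\frac{\sigma^2}{\tau\delta^2}\big)$ rounds for identical clients;
3. $O\big(B\log\frac{2D}\delta+\frac{\sigma^2}{n\tau\delta^2}\big)$ fully synchronous rounds in general.

In part 3 it suffices that $\mathbb E\|z^0-z^*\|^2\le D^2$.

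*Proof.* For part 1, start from Lemma A.3 and run epochs $j=1,2,\dots$ with $\beta_j=1+\lfloor3\cdot4^j\sigma^2/(BD^2)\rfloor$. By (4) and induction, $\mathbb E\,\mathcal E\le144D^24^{-j}$ after epoch $j$. Stop when this bound is at most $\delta^2$ and average the local models, which does not increase the error. Summing the costs gives the claim.

For parts 2 and 3, apply the same epochs to $F$ viewed as a single client. Then $Q=0$ and $u=u^*=0$, so no initialization is needed. In part 2, one client makes all the calls. In part 3, each gradient estimate is pooled over all clients in $O(1+\beta_j/(n\tau))$ synchronous rounds, and an epoch uses $O(B)$ estimates. ∎

### A.3 Proof of Theorems 4.1 and 4.2

Call part 2 of Lemma A.4 the local phase in the homogeneous setting, and part 1 the local phase in the heterogeneous setting.

If $\varepsilon_1\le\varepsilon$, run the local phase with $\delta=\varepsilon$. Its variance term is $B\varepsilon_1^2/\varepsilon^2=O(S_{\rm noise})$.

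If $\varepsilon_1>\varepsilon$, run the local phase with $\delta=\varepsilon_1$, omitting it when $\varepsilon_1=D$. Its variance term is $B=O(S_{\rm noise})$. Then apply part 3 with initial distance $\varepsilon_1$ and target $\varepsilon$, which costs $O(S_{\rm noise}+S_{\rm stat})$. ∎

## B Proof of the Lower Bounds

### B.1 Overview of proof techniques

Take $z^0=0$. In this appendix $z=(z_1,\dots,z_J)$, where $z_k=(x_k,y_k)\in\mathbb R^2$ is the $k$th *position*. The projection onto the first $j$ positions is $\Pi_j$.

We couple positions $r\asymp\sqrt{\kappa/\gamma}$ apart, so that the saddle point spreads over about $\gamma r\asymp B$ positions. The long links reveal no new position, but they are not convex-concave. A short-range term repairs this while exerting only a bounded force on the next position. Noise then hides that force, as in [16, 23].

All functions below have locally Lipschitz gradients. Hessian bounds are meant almost everywhere. Their use in compositions is justified by mollifying the outer function and passing to the limit.

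Let $\chi$ be the odd function with $\chi'(u)=\min\{1,(2-|u|)_+\}$. Then $\chi(u)=u$ on $[-1,1]$, $|\chi|\le3/2$ and $|\chi''|=\mathbf 1_{1<|u|<2}$.

### B.2 Proof of technical lemmas

**Lemma B.1 (Long link).** Put $P(u)=\frac12(u_+)^2$, $e=x-x'$, $t=y-y'$ and $w=e-t$. Define
$$H(x,y;x',y')=-xt+\tfrac12t^2+P(w-x')-2P(w)+P(-w)-P(-w-y').$$
Then $\nabla H$ is $C$-Lipschitz and vanishes at $0$. Moreover:

(a) $H+\frac32e^2$ is convex in $(x,x')$, and $H-\frac32t^2$ is concave in $(y,y')$.

(b) $\partial_{x'}H=\partial_{y'}H=0$ whenever $x'=y'=0$.

(c) At $(u,u;u',u')$ with $u'\ge0$, we have $(\partial_x,\partial_y,\partial_{x'},\partial_{y'})H=(u'-u,\,-u',\,0,\,u')$.

*Proof.* The first claim is immediate. The only terms that are not convex in $(x,x')$ are $-2P(w)$ and $-P(-w-y')$. They become convex after adding $e^2$ and $e^2/2$, respectively. The terms that are not concave in $(y,y')$ are $t^2/2$, $P(w-x')$ and $P(-w)$. Each becomes concave after subtracting $t^2/2$. This proves (a).

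At $x'=y'=0$ we have $w=x-y$. With $w_-=(-w)_+$,
$$\partial_{x'}H=-2w_++2w_++w_--w_-=0,\qquad\partial_{y'}H=w+w_+-2w_+-w_-+2w_-=0.$$
In (c) we have $w=0$, so only $-xt+t^2/2$ contributes to the gradient. ∎

**Lemma B.2 (Repair with bounded force).** Let $h(0)=h'(0)=0$ and $h''=\mathbf 1_{(-2,2)}$. For $u\in(-2,2)^{r+1}$ put $\delta_k=r(u_{k-1}-u_k)$ and
$$E=\frac1r\sum_{k=1}^r\big(\delta_k-\chi(\delta_k)\big),\qquad V(u_0,\dots,u_r)=3E^2+\frac{40}r\sum_{k=1}^rh(\delta_k).$$
Then:

(a) $V-\frac32(u_0-u_r)^2$ is convex, and $\|\nabla^2V\|\le Cr$.

(b) $|\partial V/\partial u_k|\le C$, and this derivative vanishes if the increments adjacent to $u_k$ vanish.

(c) Where all $|\delta_k|\le1$, we have $V=20r\sum_k(u_{k-1}-u_k)^2$.

*Proof.* Write $\operatorname{av}$ for the average over $k$. Since $\operatorname{av}\delta_k=u_0-u_r$, we have $|E|\le11/2$. Along a direction that changes $\delta_k$ at rate $v_k$,
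$$\begin{aligned}V''&\ge6\big(\operatorname{av}(1-\chi'(\delta_k))v_k\big)^2+(40-33)\operatorname{av}\big(\mathbf 1_{|\delta_k|<2}\,v_k^2\big)\\&\ge6\big(\operatorname{av}(1-\chi'(\delta_k))v_k\big)^2+6\big(\operatorname{av}\chi'(\delta_k)v_k\big)^2\ \ge\ 3(\operatorname{av}v_k)^2.\end{aligned}$$
Also $V''\le80\operatorname{av}v_k^2$, and $\operatorname{av}v_k^2\le4r$ for a unit direction. This proves (a).

The increment $\delta_k$ contributes $\pm[6E(1-\chi'(\delta_k))+40h'(\delta_k)]$ to the derivatives at its two endpoints. This quantity is bounded and is zero when $\delta_k=0$, which proves (b). Part (c) follows from the definitions. ∎

**Definition 3.** A *chain* with scale $\ell\ge2$ and integer start $1\le r\le\ell/2$ consists of a number $m\in[2,200]$ and, for every large $J$, functions $G_1,\dots,G_n$ on $(\mathbb R^2)^J$ with these properties.

1. Each $G_i$ is convex-concave, has bounded gradient, and satisfies Assumption 2 with constants $\kappa/2$ and $L_{xy}/2$.
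2. For $j\ge r$ there is a *reach* $\nu_i(j)\in\{j,j+1\}$ such that $\nabla G_i(\Pi_jz)$ is always supported on the first $\nu_i(j)$ positions.
3. Let $q=1-1/\ell$ and $z^\sharp_k=(q^k,q^k)$. The gradient of $\frac1n\sum_iG_i+\frac m2(\|x\|^2-\|y\|^2)$ at $z^\sharp$ tends to zero in norm as $J\to\infty$.

**Lemma B.3 (Two chains).** For $\kappa\ge\kappa_0$ there exist:

(I) a chain of identical functions $G$ with $\ell\asymp B$ and $\|\nabla_{z_{j+1}}G(\Pi_jz)\|\le C\ell$ for all $z$ and all $j\ge r$;

(II) a chain with $\ell\asymp\sqrt\kappa+\gamma$ and $r=1$, in which $\nu_i(j)=j$ unless $i\equiv j\pmod2$.

*Proof.* **Extension from a box.** Suppose $G^0$ is convex-concave on $(-2,2)^{2J}$, with partial derivatives bounded by $M$. Let $\Psi(0)=\Psi'(0)=0$ and $\Psi''=|\chi''|$. Applying $\chi$ coordinatewise, define
$$G(z)=G^0(\chi(z))+M\sum_k\big(\Psi(x_k)-\Psi(y_k)\big).\tag{9}$$
Its $xx$-Hessian is $\operatorname{diag}(\chi')\nabla^2_{xx}G^0\operatorname{diag}(\chi')$ plus a diagonal matrix with entries $\chi''\partial_{x_k}G^0+M|\chi''|\in[0,2M]$. The $yy$-block is analogous, and the bound on the mixed block does not increase. Thus $G$ is globally convex-concave, and its own-variable smoothness grows by at most $2M$. Its partial derivatives are at most $2M$. It has the same reach as $G^0$ and equals $G^0$ on $[-1,1]^{2J}$.

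Let $C_1$ be a large absolute constant and put $b=L_{xy}/C_1$. Take $\kappa_0\ge16C_1$. Positions beyond $J$ are set to zero.

**Chain (I).** Put $b'=\max\{b,8\}$, $r=\lfloor\sqrt{\kappa/(C_1b')}\rfloor\ge1$ and $\ell=b'r/4\asymp B$. Define
$$G^0(z)=\sum_{j=1}^J\big[bH(z_j;z_{j+r})+b'V(x_j,\dots,x_{j+r})-b'V(y_j,\dots,y_{j+r})\big].$$
Each summand is convex-concave on the box, by Lemmas B.1(a) and B.2(a). Each position occurs in at most two links $H$ and at most $r+1$ windows $V$. The own-variable smoothness is therefore $O(b'r^2)$, the mixed smoothness is $O(b)$, and all partial derivatives are $O(b'r)=O(\ell)$. After the extension (9), property 1 holds if $C_1$ is large enough.

Lemmas B.1(b) and B.2(b) give reach $j+1$. The force bound follows from the bound on the partial derivatives.

We have $r(1-q)=4/b'\le1/2$, so Lemmas B.1(c) and B.2(c) apply at $z^\sharp$. For $r<k\le J-r$ they give
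$$\nabla_{z_k}G^0(z^\sharp)=(-mq^k,\,mq^k),\qquad m=b(1-q^r)+40b'r^2(1-q)^2/q.$$
Here $m\le4+160$. If $b\ge8$, then $m\ge b(1-e^{-4/b})\ge2$. If $b<8$, the second summand is at least $80$.

Finally, add a linear function of the first $r$ positions that cancels the gradient in property 3 at those positions. The remaining residual lies on the last $r$ positions and is $O(\kappa\sqrt r\,q^{J-2r})$, which tends to zero.

**Chain (II).** Put $b'=\kappa/C_1\ge b$ and $\ell=\frac12\max\{b,\sqrt{b'}\}$. Join positions $j$ and $j+1$ by the convex-concave quadratic
$$b\big(-x_jt+\tfrac12t^2\big)+\tfrac{b'}2(e^2-t^2),\qquad e=x_j-x_{j+1},\quad t=y_j-y_{j+1}.$$
As in [14], give the odd links to the odd clients and the even links to the even clients. Scale them by factors at most $3$, so that the average over clients is the sum of all links. Extend each client's function by (9), with $M=O(b')$.

The same computation at $z^\sharp$ gives $m=b(1-q)+b'(1-q)^2/q\in[2,10]$. A common linear term at position $1$ completes the construction. ∎

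We next assign each client a *level*, initially $r$. We may assume that each client makes exactly $\tau$ calls per round. Attach an independent Bernoulli$(p)$ coin to every call. A call by client $i$ at level $k$ raises its level to $\nu_i(k)$ if the coin is $1$, and otherwise leaves it unchanged. At the end of a round, all levels are replaced by their maximum. For a fully synchronous algorithm, every call is made from the level at the start of its round.

**Lemma B.4 (From chains to arbitrary algorithms).** Let $0<D_0\le D/2$. Either take $p=1$, or take chain (I) and any $p$ with $D_0^2\le cp\sigma^2/\ell$. Suppose that the final level is at most $r+K$ with probability at least $1/2$. Then, in a sufficiently large dimension, every algorithm has an instance satisfying Assumptions 1–3 on which
$$\mathbb E\|\hat z-z^*\|^2\ge\frac{D_0^2}{100}e^{-4K/\ell}.\tag{10}$$
For chain (I), the instance is homogeneous.

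*Proof.* Replace $G_i$ by $s^2G_i(\cdot/s)$, where $s$ makes the infinite profile $sz^\sharp$ have norm $D_0$. Its tail beyond position $j$ then has norm $D_0q^j\ge D_0e^{-2j/\ell}$. Since $s^2\le4D_0^2/\ell$, the force bound of chain (I) becomes $g=C\sqrt\ell D_0$. Fix a large $J$.

**Step 1: ignoring small tails.** Fix $G=G_i$ and $j\ge r$. Put $G_0=G\circ\Pi_{\nu_i(j)}$, $\Delta=G-G_0$ and $t=\|z-\Pi_jz\|$. Both $\Delta$ and $\nabla\Delta$ vanish where $t=0$. Hence $|\Delta|\le C\kappa t^2$ and $\|\nabla\Delta\|\le C\kappa t$.

Given $\delta>0$, choose a smooth $\omega:[0,\infty)\to[0,1]$ that is $0$ near $0$, is $1$ on $[\delta,\infty)$, and satisfies $t|\omega'|+t^2|\omega''|\le\delta$. A sufficiently slowly varying function of $\log t$ does this. Replace $G$ by $G_0+\omega(t)\Delta$.

The gradient changes uniformly by $O(\kappa\delta)$. The new Hessian is $(1-\omega)\nabla^2G_0+\omega\nabla^2G+O(\kappa\delta)$, so all block Hessian bounds persist up to $O(\kappa\delta)$. Every reach is preserved, because $\nabla_{z_k}\omega(t)=0$ when $z_k=0$.

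Do this for $j=r,\dots,J-1$ in increasing order. A later step does not alter the function on the small-tail region of an earlier step, since its $\Delta$ vanishes there. For small $\delta$, the total perturbation is arbitrarily small. We obtain $\eta>0$, as small as we wish, such that for all $j\ge r$,
$$\max_{k>j}\|z_k\|<2\eta\quad\Longrightarrow\quad G_i(z)=G_i(\Pi_{\nu_i(j)}z).\tag{11}$$

**Step 2: the oracle.** Given $z$, let $j\ge r$ be minimal such that $\|z_k\|\le\eta$ for all $k>j$. Put $g^-(z)=\Pi_j\nabla G_i(\Pi_jz)$. With coin $\xi$, return
$$g^-(z)+\frac\xi p\big(\nabla G_i(z)-g^-(z)\big).$$
This is unbiased, and it is exact when $p=1$. For chain (I) and small $\delta,\eta$, its variance is at most $4g^2/p\le\sigma^2$.

**Step 3: hiding the positions.** We use a random embedding and a soft projection, following [24]. Let $I_1,\dots,I_J$ be independent and uniform in $\{1,\dots,M\}$. For $x\in\mathbb R^{J\times M}$ put
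$$Ux=(x_{k,I_k})_{k\le J},\qquad\pi(x)=\rho\,\chi(\|x\|/\rho)\,x/\|x\|,\qquad \pi(0)=0.$$
The map $\pi$ is the identity on the ball of radius $\rho$. It satisfies $\|\pi\|\le3\rho/2$ and $\|\nabla\pi\|\le1$, and its Jacobian is $O(1/\rho)$-Lipschitz. Define
$$f_i(x,y)=G_i(U\pi(x),U\pi(y))+\tfrac m2(\|x\|^2-\|y\|^2),$$
and transfer the oracle by the chain rule. Its variance does not increase.

Since $\nabla G_i$ is bounded, the curvature added by $\pi$ tends to zero as $\rho\to\infty$, uniformly in $M$. The slack in Definition 3 therefore gives Assumptions 1 and 2 for large $\rho\ge D$. By property 3 and strong monotonicity, $z^*$ is arbitrarily close to the embedded profile $sz^\sharp$. In particular, $\|z^*\|\le D$.

**Step 4: the coupling.** Consider an idealized run. In it, the argument and the answer of the oracle of Step 2 are both truncated by $\Pi_{k'}$, where $k'$ is the level after the call. Levels depend only on the coins. A query made at level $k$ in this run therefore depends only on the algorithm's randomness, the coins and $I_1,\dots,I_k$.

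Call such a query *bad* if its image under $U\pi$ has norm above $\eta$ at some position beyond $k$. By Markov's inequality, this has probability at most $5\rho^2/(M\eta^2)$. Project the output onto the ball of radius $D$, which cannot increase its error, and treat it as one more query. For large $M$, the probability that any of the $n\tau S+1$ queries is bad is at most $1/6$. If none is bad, then (11) shows by induction that the real and idealized runs coincide.

Thus, with probability at least $1/3$, the output has norm at most $\eta$ at every embedded position beyond $r+K$. For large $J$ and small $\delta,\eta$, its error is then at least $\frac12D_0e^{-2(r+K)/\ell}$. Since $r\le\ell/2$ and $12e^2<100$, inequality (10) holds on average over $(I_k)$. It therefore holds for some fixed choice. ∎

### B.3 Proof of Theorems 5.1 and 5.2

**Exact gradients.** Apply Lemma B.4 with $p=1$ and $D_0=D/2$.

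- For chain (I), take $K=\tau S$. This gives $S\ge c(B/\tau)\log(D/\varepsilon)$, and in particular $S\ge1$.
- For chain (I) and a fully synchronous algorithm, take $K=S$. This gives $S\ge cB\log(D/\varepsilon)$.
- In chain (II), no client holds two consecutive links, so we may take $K=S$. This gives $S\ge c(\sqrt\kappa+\gamma)\log(D/\varepsilon)$.

**Noise.** For chain (I), let $X$ be the increase of the maximal level in one round. It is at most the maximum of $n$ Binomial$(\tau,p)$ variables. Hence $\mathbb Ee^X\le ne^{2p\tau}$ and $\mathbb EX\le\log n+2p\tau$. By Markov's inequality we may take $K=2S(\log n+2p\tau)$. For every $p\in(0,1]$, some homogeneous instance thus has
$$\mathbb E\|\hat z-z^*\|^2\ge c\min\Big\{D^2,\frac{p\sigma^2}B\Big\}\exp\Big(-\frac{CS(\log n+p\tau)}B\Big).\tag{12}$$

If $\tau S\ge B$, then $p=B/(\tau S)$ gives Theorem 5.2(b). If $\tau S<B$, then (10) with $p=1$ and $K=\tau S$ already gives squared error $cD^2$.

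For Theorem 5.1, put $\vartheta=\varepsilon_1^2/\varepsilon^2$, which we may assume positive. Let $\vartheta_0$ be a large absolute constant, and take $\varepsilon_0^2\le1/\vartheta_0$.

If $\vartheta\ge\vartheta_0$, then (12) with $p=1/\tau$ gives $S\ge cB\log(1+\vartheta)/\log n$.

If $\vartheta<\vartheta_0$, then $\varepsilon_1<D$ and $\sigma^2=\vartheta\tau B\varepsilon^2$. Put $p=\vartheta_0/(\vartheta\tau)$. When $p\le1$, inequality (12) gives $S(\log n+\vartheta_0/\vartheta)\ge cB$, so $S\ge cB\vartheta/\log n$. When $p>1$, we have $B\vartheta<\vartheta_0B/\tau$, which the exact-gradient bound covers. In all cases $S\ge cS_{\rm noise}/\log n$.

**The statistical term.** Take $f_i=\frac12(x\mp2\varepsilon)^2-\frac12y^2$, with $\mathcal N(0,\sigma^2)$ noise in the $x$-derivative. An $\varepsilon$-accurate algorithm identifies the sign with probability at least $3/4$. By Pinsker's inequality, the two transcript laws then have relative entropy at least $1/2$. That entropy is at most $8n\tau S\varepsilon^2/\sigma^2$, so $S\ge S_{\rm stat}/16$.

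The maximum of these finitely many bounds is at least a constant times their sum. This proves both theorems. ∎

## C Proof of Corollary 6.1

We use recursive regularization [25, 26]. Fix $0<\mu<L$, and let $K$ be minimal with $2^K\mu\ge L$. Let $z_0^*$ be the given saddle point of $F$.

At stage $k=1,\dots,K$, add the further term $2^{k-1}\mu(\|x-x^{k-1}\|^2-\|y-y^{k-1}\|^2)$ to every client. Let $z_k^*$ be the resulting saddle point. Suppose that $\|z^{k-1}-z^*_{k-1}\|\le4^{1-k}D$. As in (8), $z_k^*$ is within $4^{1-k}D$ of both $z^{k-1}$ and $z^*_{k-1}$. Theorem 4.2 then finds $z^k$ with $\|z^k-z^*_k\|\le4^{-k}D$.

The modulus at stage $k$ is of order $2^k\mu$, so the total number of rounds is
$$O\Big(\sqrt{\frac L\mu}+\frac{L_{xy}}\mu+\frac{\sqrt{LL_{xy}}}{\tau\mu}\Big).$$
We have $\|z^*_K-z^{k-1}\|\le\frac43\,4^{1-k}D$ for every $k$. The optimality condition at $z_K^*$ therefore gives
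$$\|\nabla F(z^K)\|\le\sum_{k=1}^K2^k\mu\|z^*_K-z^{k-1}\|+2L\,4^{-K}D=O(\mu D).$$
Also $\|z^K-z^0\|\le2D$.

Put $\mu_S=L/S^2+L_{xy}/S+\sqrt{LL_{xy}}/(\tau S)$. For the upper bound, choose $\mu=C\mu_S$. If this is at least $L$, output $z^0$, whose gradient has norm at most $2LD$.

For the lower bound, apply Theorem 5.1 with $\mu=c\mu_S$ and $\varepsilon=\varepsilon_0D$. For small $c$ we have $\kappa\ge\kappa_0$, and the required number of rounds exceeds $S$. On some instance, therefore,
$$\mathbb E\|\nabla F(\hat z)\|^2\ge\mu^2\,\mathbb E\|\hat z-z^*\|^2>(c\,\varepsilon_0\mu_SD)^2.\qquad∎$$
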